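# Sharp Worst-Case Bounds for Computing the Efficient Influence Function in Censored Data Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan, Carone and Luedtke (2015) compute the efficient influence function by perturbing a data distribution, fitting the model to the perturbation by maximum likelihood, and taking a difference quotient. We determine the worst-case accuracy of this approach in censored data models. The full-data distribution is unrestricted, the censoring mechanism is fixed and produces a complete observation with conditional probability at least $\delta$, and the target is the mean of a bounded function. For $\delta<1/2$, the answer is governed by the exponent $p>2$ that solves

$$\max_{0\le t\le1}\frac{t-t^{p-1}}{1+t^p}=\sqrt{\frac{\delta}{1-\delta}}.$$

The efficient influence function always has tails $O(u^{-p})$, and an example with independent censoring attains this order. Fits of accuracy $\eta$ yield the efficient influence function with $L^2$ error $O(\eta^{1-2/p})$. No algorithm does better in the worst case, however many fits it uses, if it sees the censoring mechanism only through such fits at perturbations with density ratio in $[1/2,2]$.

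The exponent $p$ equals four at $\delta=1/9$. Above this value, the original quotient with step $\epsilon$ and a capped density ratio has error $O(\epsilon)$. Below it, the worst-case error has exact order $\epsilon^{p/2-1}$, and the efficiency bound cannot in general be estimated locally uniformly at rate $n^{-1/2}$.

## 1 Introduction

Suppose that we observe $n$ independent copies of a censored version $O$ of a full-data variable $X$. Both take values in standard Borel spaces. The distribution $Q$ of $X$ is unrestricted, and $O$ is drawn from a fixed Markov kernel $G(\cdot\mid X)$. We write $P_Q$ for the distribution of $O$, and $Pg=\int g\,dP$. The target parameter is $\Psi(P_Q)=Qf$ for a function $0\le f\le1$.

The observation contains an indicator $\Delta$ of being a complete case: when $\Delta=1$, $X$ is a known function of $O$. Our only assumption on $G$ is that, for some $\delta\in(0,1)$,

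$$\pi(x)\equiv G(\Delta=1\mid x)\ge\delta\quad\text{for all }x.$$

Under coarsening at random, treating $G$ as fixed does not change the efficient influence function (van der Laan and Robins, 2003).

Fix $Q^0$, and let $P^0=P_{Q^0}$ and $\psi^0=Q^0f$. Expectations and norms refer to the joint law of $(X,O)$ under $Q^0$, and $\|\cdot\|$ is the $L^2$ norm. The score operator, its adjoint and the information operator are

$$Ah=E\{h(X)\mid O\},\qquad A^\top g=E\{g(O)\mid X\},\qquad I=A^\top A.$$

The complete cases give $\|Ah\|^2\ge\delta\|h\|^2$, so $I$ is invertible on $L^2(Q^0)$. The efficient influence function is (Bickel et al., 1993; Robins et al., 1994)

$$D^*(P^0)=AI^{-1}(f-\psi^0)=AI^{-1}f-\psi^0.\tag{1}$$

A gradient is any $D\in L^2(P^0)$ with $A^\top D=f-\psi^0$. The inverse probability weighted gradient $\Delta(f-\psi^0)/\pi$ is bounded by $1/\delta$. By a *$\delta$-problem* we mean a choice of $(G,Q^0,f)$ as above, together with a gradient $D$ satisfying $|D|\le1/\delta$.

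The inverse in (1) rarely has a closed form. Building on Frangakis et al. (2015), van der Laan, Carone and Luedtke (2015), henceforth VCL, avoid it by using a maximum likelihood routine. In their Section 10 they fit the model to $(1+\epsilon D)\,dP^0$ and use the fitted distribution $\tilde P^0_\epsilon$ to form

$$D^*_\epsilon=\frac1\epsilon\left(\frac{d\tilde P^0_\epsilon}{dP^0}-1\right).\tag{2}$$

They assume throughout that $D^*(P^0)$ is bounded. In their bivariate censoring example they take the error of (2) to be $O(\epsilon)$, and they conjecture that $I$ is invertible in supremum norm. Invertibility in that norm was established by van der Laan (1996) for a reduced version of the data. It also follows from a Neumann series whenever $\delta>1/2$. Later error bounds for numerical influence functions rely on smoothness conditions (Carone et al., 2019), or concern particular functionals in nonparametric models (Jordan et al., 2022).

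In this article we determine what positivity alone guarantees. Define

$$b=\sqrt{\frac{\delta}{1-\delta}},\qquad M_q=\max_{0\le t\le1}\frac{t-t^{q-1}}{1+t^q}\quad(q\ge2).$$

The function $q\mapsto M_q$ is continuous and strictly increasing, with $M_2=0$ and limit $1$. For $\delta<1/2$ we may therefore define $p=p(\delta)$ and $\kappa=\kappa(\delta)$ by

$$M_p=b,\qquad \kappa=1-2/p.\tag{3}$$

We show that, in the worst case over $\delta$-problems, $p$ is the tail index of the efficient influence function and $\kappa$ is its Hölder exponent as a function of the distribution. We also show that $\eta^\kappa$ is the best order of error obtainable from fits of accuracy $\eta$ at perturbations with density ratio in $[1/2,2]$. The upper bounds hold for every kernel $G$, and all examples used for the lower bounds satisfy coarsening at random.

| $\delta$ | $0.01$ | $0.049$ | $1/9$ | $1/5$ | $\uparrow1/2$ |
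|---|---|---|---|---|---|
| $p$ | $\approx2.36$ | $\approx3$ | $4$ | $6$ | $\uparrow\infty$ |
| $\kappa$ | $\approx0.15$ | $\approx0.33$ | $1/2$ | $2/3$ | $\uparrow1$ |

For the exact entries, put $y=t^{-1}-t$. The ratios defining $M_4$ and $M_6$ become $y/(y^2+2)$ and $y/(y^2+1)$, so $M_4^2=1/8$ and $M_6^2=1/4$. The substitution $t=e^{-2z/p}$ gives $b=\max_{z\ge0}\sinh(\kappa z)/\cosh z$. Hence, as $\delta\to0$,

$$\kappa\sim\frac{\sqrt\delta}{\max_{z\ge0}z/\cosh z}\approx1.51\sqrt\delta.$$

Two ideas from operator theory underlie the proofs. The first is that $L^q$ estimates for symmetric Markov operators reduce to inequalities on two points (Liskevich and Perelmuter, 1995; Haase et al., 2016). The constant $M_q$ itself occurs in work on the numerical index of $\ell_q^2$ (Martín and Merí, 2009). The second is that exponential growth or decay of volume can make an $L^q$ spectrum depend on $q$ (Davies et al., 1988). We know of no earlier determination of the exponents (3) for information operators or for numerical influence functions.

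Throughout, $c$ and $C$ are positive constants that depend only on $\delta$ unless stated otherwise. They may change from line to line.

### 1.1 Organization of article

Section 2 describes the numerical method, allowing for inexact fits. Section 3 proves the tail bound, and Section 4 uses it to bound the error of the method. Sections 5 and 6 give examples showing that the tail bound is sharp. Section 7 proves the lower bound for arbitrary algorithms. Section 8 treats continuity of the efficient influence function and estimation of its variance. We close with a discussion in Section 9.

## 2 Numerical method based on inexact maximum likelihood fits

Let $\delta<1/2$ and $J=\lfloor p/2\rfloor$. The method uses $J$ fits, so a single fit is used when $\delta<1/9$.

### 2.1 Step I: Perturb $P^0$ in the direction of the initial gradient

We call a probability density $s$ with respect to $P^0$ *admissible* if $1/2\le s\le2$. For $0<\epsilon\le\delta^2/20$ and $0\le\theta\le1$, the density

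$$s_\theta=1+\theta\epsilon D$$

is admissible. The smoothed point mass perturbations of VCL are also eventually admissible when tuned as in their Lemma 1.

### 2.2 Step II: Fit the model to the perturbation

If $r=dQ/dQ^0$, then $dP_Q/dP^0=Ar$. The log-likelihood at the perturbation $s$ is thus

$$\mathcal L_s(r)=P^0(s\log Ar).$$

For admissible $s$, its supremum over probability densities $r$ lies between $0$ and $\log2$. We call a function $k\ge0$ an *$\eta$-fit of $s$* if there is a probability density $r$ such that

$$\mathcal L_s(r)\ge\sup\mathcal L_s-\eta^2,\qquad\big\|\sqrt k-\sqrt{Ar}\big\|\le\eta.\tag{4}$$

The first condition allows the optimization to stop early, and the second allows its output to be rounded. An $\eta$-fit exists for every $\eta>0$, whether or not the supremum is attained.

### 2.3 Step III: Difference the square roots of the fits

Let $\theta_i=i/J$. Let $a_1,\dots,a_J$ solve the Vandermonde system $\sum_ia_i\theta_i^j=1\{j=1\}$, $j=1,\dots,J$. Given $\eta$-fits $k_i$ of $s_{\theta_i}$, compute

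$$\hat D=\frac2\epsilon\sum_{i=1}^Ja_i\big(\sqrt{k_i}-1\big).\tag{5}$$

For $J=1$ this is the square root version of (2).

## 3 Main theorem on the tails of the efficient influence function

We first prove an inequality for two real numbers. We then integrate it and state the resulting theorem.

### 3.1 An inequality on two points

**Lemma 1** *Let $q\ge2$, $u>0$ and $\varphi(x)=x\min(|x|,u)^{q-2}$. For real $x,y$, not both zero,*

$$|x\varphi(y)-y\varphi(x)|\le\min\left\{M_q,\frac{u}{\max(|x|,|y|)}\right\}\{x\varphi(x)+y\varphi(y)\}.$$

**Proof:** We may assume that $0<|x|\le|y|$. Put $t=|x/y|$ and

$$\lambda=\left\{\frac{\min(|x|,u)}{\min(|y|,u)}\right\}^{q-2}\in[t^{q-2},1].$$

The left-hand side divided by $x\varphi(x)+y\varphi(y)$ equals $t(1-\lambda)/(1+t^2\lambda)$. This ratio decreases in $\lambda$, so it is at most $(t-t^{q-1})/(1+t^q)\le M_q$. If $|x|\ge u$, the ratio is zero. Otherwise it is at most $t\le u/|y|$. □

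### 3.2 Integrating the inequality

Let $F\in L^2(Q^0)$, $h=I^{-1}F$ and $v=b^{-1}Ah$. The weight

$$\omega=1-\delta\Delta/\pi(X)$$

is a function of $O$, takes values in $[0,1]$, and satisfies $E(\omega\mid X)=1-\delta$. Therefore $E_\omega(\cdot)=E(\omega\,\cdot)/(1-\delta)$ is the expectation under a probability distribution for which $X\sim Q^0$. Since $\varphi$ grows linearly, all terms in the next three displays are finite.

We have $Ah=h$ wherever $\omega\ne1$, and $(1-\delta)b=\delta/b$. Splitting $1=(1-\omega)+\omega$ gives

$$E\{F\varphi(h)\}=E\{(Ah)\varphi(h)\}=\delta E_\omega\{h\varphi(h)+b^{-1}v\varphi(h)\}.$$

Since $\omega$ and $v$ are functions of $O$, conditioning on $O$ gives

$$0=\delta E_\omega\{v\varphi(v)-b^{-1}h\varphi(v)\}.$$

Adding these identities, we obtain

$$E\{F\varphi(h)\}=\delta E_\omega\Big[h\varphi(h)+v\varphi(v)-b^{-1}\{h\varphi(v)-v\varphi(h)\}\Big].\tag{6}$$

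Suppose first that $M_q<b$ and $F\in L^q(Q^0)$. We combine Lemma 1 with Hölder's inequality and the bound $|\varphi(h)|^{q/(q-1)}\le h\varphi(h)$. This gives

$$\delta(1-M_q/b)\,E\{h\varphi(h)\}\le E\{F\varphi(h)\}\le\|F\|_q\,[E\{h\varphi(h)\}]^{1-1/q}.$$

Dividing, and letting $u\to\infty$, yields (7) below by monotone convergence.

Suppose next that $\delta<1/2$ and $|F|\le1$, and take $q=p$, so that $M_q=b$. By Lemma 1, the integrand on the right of (6) is nonnegative everywhere. On the event $|h|\ge2u/b$, the second bound in Lemma 1 shows that it is at least $h\varphi(h)/2=u^{p-2}h^2/2$. Hence

$$\frac\delta2u^{p-2}E\big(h^2;\,|h|\ge2u/b\big)\le E|h|^{p-1}\le C.$$

The last inequality is (7) with $q=\max(2,p-1)<p$. The bound passes from $h$ to $Ah$, because Jensen's inequality gives

$$E\{(Ah)^2;\,|Ah|>u\}\le4E(|Ah|-u/2)_+^2\le4E(h^2;\,|h|>u/2).$$

We have proved the following theorem.

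**Theorem 1** *Assume that $\pi\ge\delta$.*

**Below the critical exponent:** *If $2\le q<\infty$ and $M_q<b$, then every $F\in L^q(Q^0)$ satisfies*

$$\|I^{-1}F\|_q\le\frac{\|F\|_q}{\delta(1-M_q/b)}.\tag{7}$$

**At the critical exponent:** *If $\delta<1/2$ and $|F|\le1$, then both $\xi=I^{-1}F$ and $\xi=AI^{-1}F$ satisfy*

$$E(\xi^2;\,|\xi|>u)\le Cu^{2-p}\quad\text{for all }u>0.\tag{8}$$

*In particular, $P^0(|D^*(P^0)|>u)\le Cu^{-p}$ in every $\delta$-problem with $\delta<1/2$.*

Integrating the tail bound implied by (8) also gives, for $q>p$,

$$E(|\xi|^q;\,|\xi|\le u)\le\frac{Cq}{q-p}\,u^{q-p}.\tag{9}$$

## 4 Accuracy of the numerical method

The formal expansion of the fit in powers of $\epsilon$ can have unbounded coefficients. We truncate each coefficient, check that the result nearly solves the score equation, and then use concavity of the log-likelihood.

### 4.1 An approximate solution of the score equation

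Let $q=2J+2$ and $c_0=\delta/(20J)$. Then $q>p$, and $2<q/j<p$ for $2\le j\le J$.

For $1\le j\le J$, the coefficient of $\theta^j$ in the power series of

$$\frac{1+\theta a}{1+\sum_{i=1}^J\theta^i\gamma_i}$$

has the form $R_j(a,\gamma_1,\dots,\gamma_{j-1})-\gamma_j$. Here $R_1=a$. The polynomial $R_j$ is homogeneous of degree $j$ when $a$ is given degree one and $\gamma_i$ degree $i$. Take $a=\epsilon D$ and define recursively

$$\zeta_j=I^{-1}A^\top R_j,\qquad\xi_j=\zeta_j1\{|\zeta_j|\le c_0\},\qquad\gamma_j=A\xi_j.$$

Put $W_j=|\epsilon D|+\sum_{i\le j}|\gamma_i|^{1/i}$. We claim that

$$\|\zeta_j-\xi_j\|^2+EW_j^q\le C\epsilon^p,\qquad j=1,\dots,J.\tag{10}$$

For $j=1$ we have $\zeta_1=\epsilon I^{-1}(f-\psi^0)$. The claim follows from (8) and (9) with $u=c_0/\epsilon$, since $A$ is a contraction on $L^q$.

For $j\ge2$, homogeneity gives $|R_j|\le CW_{j-1}^j$. By the induction hypothesis and (7) with exponent $q/j$, we get $E|\zeta_j|^{q/j}\le C\epsilon^p$. The same bound then holds for $E|\gamma_j|^{q/j}$. Moreover, $\|\zeta_j-\xi_j\|^2\le c_0^{2-q/j}E|\zeta_j|^{q/j}$. This proves (10).

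For $0\le\theta\le1$, let

$$r_\theta=1+\sum_{j=1}^J\theta^j\xi_j,\qquad e_\theta=A^\top\left(\frac{s_\theta}{Ar_\theta}\right)-1.$$

Both $r_\theta$ and $s_\theta$ are within $\delta/20$ of one. Therefore $|s_\theta/Ar_\theta-1|\le\delta/4$ and $|e_\theta|\le\delta/4$.

Since $W_J\le C$, the $i$-th derivative of $Ar_\theta$ in $\theta$ is bounded by $CW_J^i$ for each $i\ge1$. The same is true of $s_\theta$. By the chain and product rules,

$$\left|\frac{\partial^{J+1}}{\partial\theta^{J+1}}\frac{s_\theta}{Ar_\theta}\right|+\left|\frac{\partial^{J+1}}{\partial\theta^{J+1}}\sqrt{Ar_\theta}\right|\le CW_J^{J+1}.\tag{11}$$

By (10) and the choice of $q$, the right-hand side has norm at most $C\epsilon^{p/2}$. We now expand $s_\theta/Ar_\theta$ to order $J$ and use $A^\top(R_j-\gamma_j)=I(\zeta_j-\xi_j)$. Together with (10), this gives

$$\|e_\theta\|\le C\epsilon^{p/2}.\tag{12}$$

### 4.2 Every fit is close to the approximate solution

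Let $r$ satisfy the first condition in (4) for $s=s_\theta$, and put $H=\|\sqrt{Ar}-\sqrt{Ar_\theta}\|$. Comparing $r$ with the density $r_\theta/Q^0r_\theta$ and using $\log z\le z-1$, we get

$$\mathcal L_s(r)-\mathcal L_s(r_\theta)\ge Q^0(r-r_\theta)-\eta^2.$$

Next apply $\log z\le z-1-(\sqrt z-1)^2$ to $z=Ar/Ar_\theta$. Since $s_\theta/Ar_\theta\ge3/4$, this gives

$$\mathcal L_s(r)-\mathcal L_s(r_\theta)\le Q^0\{(1+e_\theta)(r-r_\theta)\}-\tfrac34H^2.$$

Write $r-r_\theta=\alpha^2+2\alpha\sqrt{r_\theta}$, where $\alpha=\sqrt r-\sqrt{r_\theta}$. The complete cases give $\delta\|\alpha\|^2\le H^2$. The last two displays therefore imply

$$\tfrac34H^2\le\eta^2+Q^0\{e_\theta(r-r_\theta)\}\le\eta^2+\tfrac14H^2+3\delta^{-1/2}\|e_\theta\|H.$$

By (4) and (12), every $\eta$-fit $k$ of $s_\theta$ satisfies

$$\big\|\sqrt k-\sqrt{Ar_\theta}\big\|\le C(\eta+\epsilon^{p/2}).\tag{13}$$

The derivative of $\sqrt{Ar_\theta}$ at $\theta=0$ is $\gamma_1/2$. By (11), (13) and the choice of the $a_i$, we have $\|\epsilon\hat D-\gamma_1\|\le C(\eta+\epsilon^{p/2})$. Finally, (10) gives $\|\gamma_1-\epsilon D^*(P^0)\|\le C\epsilon^{p/2}$. This establishes the next theorem.

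**Theorem 2** *Let $\delta<1/2$ and $0<\epsilon\le\delta^2/20$. In every $\delta$-problem, and for every choice of the $\eta$-fits, the function (5) satisfies*

$$\|\hat D-D^*(P^0)\|\le C\left(\epsilon^{p/2-1}+\eta/\epsilon\right).$$

*For $0<\eta\le(\delta^2/20)^{p/2}$, the step $\epsilon=\eta^{2/p}$ gives an error of at most $C\eta^\kappa$.*

### 4.3 Corollary for the original difference quotient

In their Section 2.3, VCL restrict the fit to distributions with a bounded density ratio. With this restriction, the argument also applies to (2).

**Corollary 1** *Consider a $\delta$-problem, and let $K\ge2$ and $0<\epsilon\le\delta^2/20$. Among the $P_Q$ with $Q\ll Q^0$ and $dP_Q/dP^0\le K$, let $\tilde P^0_\epsilon$ maximize the log-likelihood at $1+\epsilon D$ to within $\epsilon^4$. Then, with $C$ depending on $\delta$ and $K$,*

$$\|D^*_\epsilon-D^*(P^0)\|\le\begin{cases}C\epsilon,&\delta>1/9,\\ C\epsilon^{p/2-1},&\delta<1/9.\end{cases}$$

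**Proof:** Let $p_0=p$ if $\delta<1/9$, and $p_0=4$ if $\delta>1/9$. Repeat Sections 4.1 and 4.2 with $J=1$, $q=4$, $\theta=1$, $\eta=\epsilon^2$, and $p_0$ in place of $p$. When $\delta>1/9$, the bound (10) follows directly from $\|I^{-1}(f-\psi^0)\|_4\le C$, which holds by (7).

The likelihood was compared only with that of $r_1/Q^0r_1$, and this density is at most $2$. So (13) holds for $k=d\tilde P^0_\epsilon/dP^0$. Since $k$ and $Ar_1$ are bounded, $\|k-Ar_1\|\le C\epsilon^{p_0/2}$. By (10), also $\|Ar_1-1-\epsilon D^*(P^0)\|\le C\epsilon^{p_0/2}$. □

## 5 Example I: A geometric count observed to within one unit

Fix $\delta<1/2$, and choose $t\in(0,1)$ attaining $M_p$. Thus

$$\frac{t-t^{p-1}}{1+t^p}=b.\tag{14}$$

Put $\rho=t^p$ and $w=\rho/(1+\rho)$. The full data are $X=(L,U)\in\{0,1,\dots\}\times[0,1)$. Under $Q^0$, the variable $U$ is uniform and independent of $L$, and

$$\mu_l\equiv Q^0(L=l)=(1-\rho^2)\rho^{2l}.$$

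The target is the probability that $L=0$, so $f=1\{L=0\}$. We take $D=\Delta(f-\psi^0)/\delta$.

The censoring variables are $\Delta\sim\text{Bernoulli}(\delta)$, $V\sim\text{Uniform}[0,1)$ and $Z\sim\text{Bernoulli}(w)$. They are independent of each other and of $X$. Define

$$B=1\{(U+V)\bmod1<w\},\qquad Y=L+B.$$

We observe $X$ if $\Delta=1$, and $(V,Z,Y)$ if $\Delta=0$. The conditional density of an observation is the same for all values of $X$ compatible with it, so coarsening at random holds. The variable $Z$ plays no role until Section 7.

Given $X$, the variable $B$ is Bernoulli$(w)$. Under $Q^0$, the variables $L,B,V,Z$ are independent. Bayes' rule gives, for $y\ge1$,

$$\Pr(L=y\mid V,Z,Y=y)=w,\qquad\Pr(L=y-1\mid V,Z,Y=y)=1-w.\tag{15}$$

Consider $h_0(l)=(-t^{-2})^l$, which is square integrable because $p>2$. By (14) and (15), an incomplete observation with $Y=y\ge1$ has

$$Ah_0=\frac{h_0(y-1)+\rho h_0(y)}{1+\rho}=-bt\,h_0(y).$$

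Hence, for $l\ge1$,

$$Ih_0(l)=\delta h_0(l)-(1-\delta)bt\,\frac{h_0(l)+\rho h_0(l+1)}{1+\rho}=\{\delta-(1-\delta)b^2\}h_0(l)=0.$$

The function $Ih_0$ depends only on $L$, so it is a multiple of $f$. The operator $I$ preserves means, and $Q^0h_0=\mu_0/(1+t^{2p-2})$. Therefore

$$I^{-1}f=(1+t^{2p-2})(-t^{-2})^L.\tag{16}$$

On complete cases, $D^*(P^0)$ equals (16) minus $\psi^0$. For large $l$ it thus takes a value of order $t^{-2l}$, with sign $(-1)^l$, on an event of probability $\delta(1-\rho^2)t^{2pl}$. Both of its tails are consequently at least $cu^{-p}$ for $u\ge1$.

For any function $k\ge0$, the quotient $(k-1)/\epsilon$ is at least $-1/\epsilon$. It therefore differs from $D^*(P^0)$ by at least $1/\epsilon$ on the event $D^*(P^0)<-2/\epsilon$, which has probability at least $c\epsilon^p$. We have proved the following theorem.

**Theorem 3** *For every $\delta<1/2$, the $\delta$-problem of Example I satisfies*

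$$\min\{P^0(D^*(P^0)>u),\ P^0(D^*(P^0)<-u)\}\ge cu^{-p},\qquad u\ge1.$$

*In particular, $P^0|D^*(P^0)|^p=\infty$. Moreover, for every $k\ge0$ and $0<\epsilon\le1$,*

$$\left\|\frac{k-1}{\epsilon}-D^*(P^0)\right\|\ge c\,\epsilon^{p/2-1}.$$

By Theorems 1 and 3, for $2<q<\infty$ the efficient influence function has a finite $q$-th moment in every $\delta$-problem if and only if

$$\delta>\frac{M_q^2}{1+M_q^2}.$$

Theorem 3 also shows that the second rate in Corollary 1 is sharp.

## 6 Example II: Finitely many variables missing completely at random

The same behavior occurs in an ordinary missing data model. The derivation of (16) used only the relation (14) between $t$, $b$ and an exponent greater than two. It did not use that $t$ is a maximizer.

Fix $\delta<1/2$ and $q>p(\delta)$. Since $M_q>b$, there is a rational $\rho\in(0,1)$ such that

$$\frac{\rho^{1/q}-\rho^{1-1/q}}{1+\rho}>b.\tag{17}$$

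The left-hand side vanishes at $q=2$, so it equals $b$ at some exponent $p'\in(2,q)$. Carry out the construction of Example I with this $\rho$, the exponent $p'$ and $t=\rho^{1/p'}$.

The number $w$ is now rational, with denominator $N$, say. We may take $U$ and $V$ uniform on $\{0,1/N,\dots,(N-1)/N\}$ and omit $Z$, without changing any calculation. Define

$$Y_j=L+1\{(U+j/N)\bmod1<w\},\qquad j=0,\dots,N-1.$$

The vector $(Y_0,\dots,Y_{N-1})$ determines $L=\min_jY_j$ and $U$, so we may regard it as the full data. An incomplete observation reveals one uniformly chosen coordinate. Formula (16), with $p'$ in place of $p$, gives the following result.

**Corollary 2** *Let $\delta<1/2$ and $q>p(\delta)$. For some $N$, there is a distribution of $N$ counts with the following property. Suppose that, independently of the counts, all of them are observed with probability $\delta$ and otherwise one is observed at random. Then the efficient influence function of the probability that some count is zero has an infinite $q$-th moment.*

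For instance, (17) holds with $\rho=1/14$, $q=4$ and $\delta=0.11$. Fifteen variables with eleven percent complete cases can thus produce an infinite fourth moment. The example is also an instance of independent multivariate right censoring, with failure times $Y_j+1$ and censoring times in $\{0,\infty\}$.

## 7 Lower bound for any algorithm based on maximum likelihood fits

Consider an algorithm that is given $P^0$, $Q^0$, $f$, $D$, $\delta$ and $\eta$. It learns about $G$ only by requesting $\eta$-fits of admissible perturbations. It may choose any number of these adaptively and may process the answers in any way.

**Theorem 4** *Let $\delta<1/2$ and $0<\eta\le1$. There are two $\delta$-problems satisfying coarsening at random, with the same $(P^0,Q^0,f,D)$, that have the following properties.*

**Common fits:** *Every admissible perturbation has a common $\eta$-fit in the two problems, with the same density $r$ in (4).*

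**Separation:** *The two efficient influence functions are at distance at least $c\eta^\kappa$ in $L^2(P^0)$.*

*Consequently, every such algorithm has a worst-case error of at least $c\eta^\kappa/2$, and the order in Theorem 2 is optimal.*

**Proof:** The first problem is Example I. For the second, fix an integer $m\ge1$ and let $\mathcal E=\{\Delta=0,Y=m\}$. Change the kernel only on $\mathcal E$, by reporting $1-B$ in place of $Z$.

The density of each observation is still constant over the compatible values of $X$, so coarsening at random holds. By (15), under $Q^0$ the variable $1-B$ is Bernoulli$(w)$ given $V$ and $Y=m$. Hence $P^0$ is unchanged, and $D$ remains a gradient. We mark the objects of the second problem with a prime.

*Separation.* In the second problem, $1\{L\ge m\}$ is a function of $O$. Multiplication by this indicator therefore commutes with $I'$ and with its inverse. Since $f$ vanishes on $\{L\ge m\}$, so does $(I')^{-1}f$. Comparing with (16) on the complete cases with $L=m$ gives

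$$\|D^*(P^0)-D^{*\prime}(P^0)\|^2\ge\delta\mu_mt^{-4m}\ge c\mu_m^\kappa.\tag{18}$$

*Common fits.* Let $s$ be admissible. In either problem, take a density $r$ with finite log-likelihood and apply one step of the EM algorithm. In the first problem this gives

$$r^+=r\,A^\top(s/Ar),$$

and the second is analogous. The function $r^+$ is the density of $X$ when $O$ is drawn from $s\,dP^0$ and $X$ is then drawn from its conditional law given $O$ under $r\,dQ^0$. An EM step does not decrease the log-likelihood (Dempster et al., 1977).

Whichever problem is used for the step,

$$r^+\ge\delta/2,\qquad Q^0\big(r^+1\{m-1\le L\le m\}\big)\le2Q^0(L\ge m-2)\le C\mu_m.\tag{19}$$

The first bound comes from the complete cases and $s\ge1/2$. The second holds because $s\le2$ and every observation determines $L$ to within one unit.

The functions $Ar^+$ and $A'r^+$ agree outside $\mathcal E$. By (19), both are at least $\delta/2$, and both have $P^0$-integral at most $C\mu_m$ over $\mathcal E$. Also $P^0(\mathcal E)\le C\mu_m$. Since $|\log z|\le z+\log(2/\delta)$ for $z\ge\delta/2$, there is a constant $C_1$ depending only on $\delta$ such that

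$$|\mathcal L_s(r^+)-\mathcal L'_s(r^+)|\le C_1\mu_m,\qquad\big\|\sqrt{Ar^+}-\sqrt{A'r^+}\big\|^2\le C_1\mu_m.$$

Applying the first bound along a maximizing sequence in each problem shows that $|\sup\mathcal L_s-\sup\mathcal L'_s|\le C_1\mu_m$.

Now start from an $r$ that is within $C_1\mu_m$ of optimal in the first problem. Its update $r^+$ is within $3C_1\mu_m$ of optimal in both problems. Let $m\ge1$ be the smallest integer with $3C_1\mu_m\le\eta^2$. Then $Ar^+$ is an $\eta$-fit in both problems. Since $\mu_m\ge c\eta^2$, the separation follows from (18).

An algorithm that receives the common fits returns the same function in both problems. The triangle inequality completes the proof. □

## 8 Continuity of the efficient influence function and estimation of its variance

Theorems 4 and 10 of VCL assume a Lipschitz bound for the efficient influence function along their perturbation path. Here we find the modulus of continuity that positivity guarantees. We also treat the efficiency bound $\sigma^2(P)=P\{D^*(P)^2\}$.

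**Theorem 5** *Let $\delta<1/2$. For $P=P_Q$ with $1/2\le dQ/dQ^0\le2$, write $d(P)=\|dP/dP^0-1\|$.*

**Upper bounds:** *In every $\delta$-problem, $\|D^*(P)-D^*(P^0)\|\le Cd(P)^\kappa$. Moreover,*

$$|\sigma^2(P)-\sigma^2(P^0)|\le\begin{cases}Cd(P),&\delta>1/9,\\ Cd(P)^{2\kappa},&\delta<1/9.\end{cases}$$

**Lower bounds:** *In Example I, for every $n\ge1$ there are two such distributions $P_+$ and $P_-$ with $d(P_\pm)\le n^{-1/2}$ and*

$$\|D^*(P_+)-D^*(P^0)\|\ge cn^{-\kappa/2}.$$

*Every estimator $\sigma_n^2$ based on $n$ observations, even with $G$ known, satisfies*

$$\max_{P\in\{P^0,P_+,P_-\}}\Pr\nolimits_P\big(|\sigma_n^2-\sigma^2(P)|\ge cn^{-\kappa}\big)\ge1/4.$$

The last rate is slower than $n^{-1/2}$ exactly when $\delta<1/9$.

**Proof:** Put $k=dP/dP^0\in[1/2,2]$ and $d=d(P)\le1$. Define

$$g=D^*(P^0)+\psi^0,\qquad g_P=D^*(P)+\Psi(P),\qquad e=g_P-g.$$

The operator $A^\top$ does not depend on $Q$, and $A^\top g=A^\top g_P=f$. So $e$ lies in the null space of $A^\top$. By (1), this null space is orthogonal to $g$ under $P^0$ and to $g_P$ under $P$. It follows that

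$$Pe^2=-P^0\{(k-1)ge\},\qquad\sigma^2(P)=Pg^2-Pe^2-\Psi(P)^2.\tag{20}$$

*Upper bounds.* We may assume that $d>0$. The first identity in (20) gives $\|e\|\le2\|(k-1)g\|$. By (8) with $u=d^{-2/p}$,

$$\|(k-1)g\|^2\le u^2d^2+Cu^{2-p}\le Cd^{2\kappa}.$$

Also $|\Psi(P)-\psi^0|=|P^0\{(k-1)D\}|\le d/\delta$. This proves the first claim.

By the second identity in (20), it remains to bound $P^0\{(k-1)g^2\}$. If $\delta>1/9$, its absolute value is at most $d\|g\|_4^2\le Cd$, and $d^{2\kappa}\le d$. If $\delta<1/9$, then (8) and (9) bound it by

$$Cd\,u^{2-p/2}+Cu^{2-p}\le Cd^{2\kappa}.$$

*Lower bounds.* Let $m\ge1$ be the smallest integer with $\mu_m\le1/n$, so that $\mu_m\ge c/n$. Define $P_\pm=P_{Q_\pm}$ by

$$\frac{dQ_\pm}{dQ^0}=1\pm\tfrac12\big(1\{L=m\}-\mu_m\big).$$

Then $d(P_\pm)^2\le\mu_m/4$. Write $e_\pm$ for the corresponding functions $e$, and consider

$$\phi(O)=\frac{(1-\Delta)1\{Y=m\}}{1-\delta}-\frac{\Delta\Pr(Y=m\mid X)}{\delta}.$$

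We have $A^\top\phi=0$ and $\|\phi\|\le C\mu_m^{1/2}$. Let $h=I^{-1}f$. The two orthogonality relations and (15) give

$$-P_+(\phi e_+)=P_+(\phi g)=\tfrac12E\big(1\{L=m\}\phi g\big)=\tfrac12\mu_m(1-w)^2\{h(m-1)-h(m)\}.$$

By (16), the absolute value of the last expression is at least $c\mu_m^{1-1/p}$. The Cauchy–Schwarz inequality yields $\|e_+\|\ge c\mu_m^{\kappa/2}$. The function $D^*(P_+)-D^*(P^0)$ differs from $e_+$ by a constant, and $P^0e_+=0$. Its norm is therefore at least $\|e_+\|$.

Since $P^0=(P_++P_-)/2$ and $\Psi^2$ is convex, (20) gives

$$2\sigma^2(P^0)-\sigma^2(P_+)-\sigma^2(P_-)\ge P_+e_+^2\ge cn^{-\kappa}.$$

So one of $\sigma^2(P_\pm)$ differs from $\sigma^2(P^0)$ by at least $cn^{-\kappa}$. The chi-square divergence of either $n$-fold product from $(P^0)^n$ is at most $\exp(1/4)-1$. The total variation distance is thus less than $1/2$, and Le Cam's two-point argument gives the last claim. □

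## 9 Discussion

A positive probability of complete observation guarantees a bounded gradient and a square integrable efficient influence function. We have shown that, for $\delta<1/2$, the further integrability it guarantees is described exactly by (3). This exponent also determines how the accuracy of a maximum likelihood routine translates into accuracy of the computed influence function. Asymptotically, in the worst case, a fraction $\kappa$ of the correct digits survives, and $\kappa$ is about $0.15$ when one percent of the cases are complete.

For $\delta<1/9$, the targeted perturbation of VCL is already optimal in the sense of Section 7, once square roots are used and the step is $\epsilon=\eta^{2/p}$. Further fits and higher-order differences cannot improve the order. For $\delta>1/9$, Corollary 1 justifies the $O(\epsilon)$ error that they anticipated, in $L^2$ and without any smoothness assumption. This covers their bivariate censoring example whenever the conditional probability of observing both failure times is uniformly above $1/9$.

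Our lower bounds concern the worst case over censoring mechanisms and full-data distributions. Particular models may behave better, and we make no claim about the supremum norm conjecture for bivariate censoring. Theorem 4 does not cover algorithms that use an explicit formula for $G$ or perturbations outside the admissible range. The lower bounds in Theorem 5 hold even when $G$ is known.

## References

P.J. Bickel, C.A.J. Klaassen, Y. Ritov, and J.A. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

M. Carone, A.R. Luedtke, and M.J. van der Laan. Toward computerized efficient estimation in infinite-dimensional models. *Journal of the American Statistical Association*, 114:1174–1190, 2019.

E.B. Davies, B. Simon, and M. Taylor. $L^p$ spectral theory of Kleinian groups. *Journal of Functional Analysis*, 78:116–136, 1988.

A.P. Dempster, N.M. Laird, and D.B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39:1–38, 1977.

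C.E. Frangakis, T. Qian, Z. Wu, and I. Díaz. Deductive derivation and Turing-computerization of semiparametric efficient estimation. *Biometrics*, 71:867–874, 2015.

M. Haase, P.C. Kunstmann, and H. Vogt. On the numerical range of generators of symmetric $L_\infty$-contractive semigroups. *Archiv der Mathematik*, 107:553–559, 2016.

M.I. Jordan, Y. Wang, and A. Zhou. Data-driven influence functions for optimization-based causal inference. arXiv:2208.13701, 2022.

V.A. Liskevich and M.A. Perelmuter. Analyticity of submarkovian semigroups. *Proceedings of the American Mathematical Society*, 123:1097–1104, 1995.

M. Martín and J. Merí. A note on the numerical index of the $L_p$ space of dimension two. *Linear and Multilinear Algebra*, 57:201–204, 2009.

J.M. Robins, A. Rotnitzky, and L.P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866, 1994.

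M.J. van der Laan. Efficient estimation in the bivariate censoring model and repairing NPMLE. *Annals of Statistics*, 24:596–627, 1996.

M.J. van der Laan, M. Carone, and A.R. Luedtke. Computerizing efficient estimation of a pathwise differentiable target parameter. *U.C. Berkeley Division of Biostatistics Working Paper Series*, Paper 340, 2015.

M.J. van der Laan and J.M. Robins. *Unified Methods for Censored Longitudinal Data and Causality*. Springer, 2003.
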